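# Layerwise Normalized Optimization: Acceleration without Gradient Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batch optimizers in the LARS family rescale the gradient of every layer to unit length. This erases the relative sizes of the layer gradients, and what remains does not even determine a half-space containing the minimizer. We ask how many steps this costs on smooth convex problems with $h$ layers. If LARS is guaranteed to finish in $O(K)$ steps, accelerated methods with full gradients finish in $O(\sqrt K)$. For methods that see only layerwise directions, we know of no earlier dimension-free bound below $O(K)$ once $h\ge2$.

We give a deterministic method that uses only these directions and takes $\sqrt K\,e^{O(\sqrt{h\log K\log\log K})}$ steps in any dimension. The optimal exponent is therefore $1/2$ for every fixed number of layers. In fixed dimension the magnitudes do matter. Full gradients allow $O(\log K)$ steps, but we prove that every deterministic method using directions needs $\Omega((\log K/\log\log K)^h)$. For scalar layers this is tight up to the $\log\log K$ factors. In particular, no deterministic algorithm minimizes smooth convex functions from the signs of their partial derivatives with a number of queries polynomial in the dimension and $\log K$.

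## 1 Introduction

Once a minibatch is so large that its gradient is nearly exact, training time is set by the number of sequential steps. Two widely used optimizers for this regime are LARS (You et al., 2017) and LAMB (You et al., 2020). You et al. (2020) derive both from one strategy: keep the direction of the update in each layer and discard its length. Their rationale is that a large batch makes the direction reliable, so that the length can be ignored.

Their analysis gives the rate of unaccelerated gradient descent. On convex problems, acceleration replaces this number of steps by its square root. It does so by adding up past gradients with the right weights, which are exactly what normalization removes. It is therefore natural to ask whether the strategy rules out acceleration.

With one layer, the normalized gradient still gives a valid cutting plane. With two layers it does not. For $f(a,b)=\frac12(a-b)^2+\frac\delta2(a+b)^2$, the two signs are $\pm(1,-1)$ outside a thin wedge around the diagonal, and they say nothing about $a+b$. The missing ratio cannot be recovered in general, since $f_1(a)+cf_2(b)$ has the same layerwise directions for every $c>0$.

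**Contributions.** We study algorithms that observe only the normalized gradient of each layer and are otherwise unrestricted.

- We show that such algorithms can accelerate. Our method takes $K^{1/2+o(1)}$ steps whenever $h=o(\log K/\log\log K)$. The exponent is optimal even among methods that see full gradients.
- In fixed dimension, we show that each layer costs a logarithmic factor. The deterministic complexity is $(\log K)^{\Theta(h)}$, and for scalar layers it is $(\log K)^{h-o(1)}$.
- We deduce that the ellipsoid method has no deterministic analogue for signs of partial derivatives.

These are results on query complexity for convex objectives. We make no claim about practical training.

### 1.1 Related Work

Methods that use only layerwise directions include LARS without weight decay in its original form (You et al., 2017), block-normalized gradient descent (Yu et al., 2017), and Frank–Wolfe with preset steps on a product of balls (Jaggi, 2013). With scalar layers they include Rprop (Riedmiller and Braun, 1993) and sign descent (Bernstein et al., 2018; Balles et al., 2020). The guarantees we know for these methods are unaccelerated. Variants that average gradients before normalizing, such as LAMB with nonzero $\beta_1$ or $\beta_2$, use magnitudes and lie outside our model.

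The closest work is by Richtárik and Mahran (2026). They obtain near-optimal rates from function comparisons through a normalized version of Nemirovski's subspace method (Nemirovski and Yudin, 1983). Their method uses the direction of the whole gradient, which is the case $h=1$ here.

Our upper bound also takes its acceleration from orthogonality after subspace minimization, as in Nemirovski's method and in Narkiss and Zibulevsky (2005). Its radius ratio $k^{3/2}$ is that of ball-oracle acceleration (Carmon et al., 2020). Its shrinking balls are a constrained counterpart of recursive regularization (Allen-Zhu, 2018). The new ingredient is a recursion that keeps the subspaces small without weighting gradients.

Our lower bound is a resisting-oracle argument in the tradition of Hirsch et al. (1989). For $h=2$ it resembles the herringbone instance of Etessami et al. (2020). For larger $h$ it borrows the projection step of cylindrical decomposition (Collins, 1975) and the idea of Lipschitz vector fields tangent to a stratification (Mostowski,1985).

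## 2 Preliminaries

**Notation.** A vector $x\in\mathbb R^d$ has layers $x^{(i)}\in\mathbb R^{d_i}$ for $i\in[h]$. We write $\|\cdot\|$ for the Euclidean norm and use the dual pair of norms
$$|x|_\infty=\max_i\|x^{(i)}\|,\qquad |g|_1=\sum_i\|g^{(i)}\|.$$
Let $\mathbb B=\{x:|x|_\infty\le1\}$. A *box* is a product $Q=Q^{(1)}\times\dots\times Q^{(h)}$ of nonempty compact convex sets. The *layer span* $\operatorname{lspan}(w_1,w_2,\dots)$ is the product over $i$ of $\operatorname{span}(w_1^{(i)},w_2^{(i)},\dots)$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

We assume that $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, and that
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\sum_i\frac{L_i}2\|y^{(i)}-x^{(i)}\|^2.\tag{1}$$
This is the inequality used in the proofs of You et al. (2020). Put $L=\sum_iL_i$. We call a convex function *$L$-smooth* if it satisfies (1) with the last term replaced by $\frac L2|y-x|_\infty^2$. Thus $f$ is $L$-smooth. Every $L$-smooth $F$ obeys (Nesterov, 2018, Theorem 2.1.5)
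$$|\nabla F(y)-\nabla F(x)|_1^2\le2L\big(F(y)-F(x)-\langle\nabla F(x),y-x\rangle\big)\le L^2|y-x|_\infty^2.\tag{2}$$

Let $N(g)$ have layers $g^{(i)}/\|g^{(i)}\|$, with $0/0=0$. A *$\nu$-direction* of $F$ at $x$ is a vector $N(g)$ with $|g-\nabla F(x)|_1\le\nu$. The *direction oracle with error $\nu$* answers a query $x$ with a $\nu$-direction of $f$. It gives no function values. The oracle is *exact* if $\nu=0$. Computation between queries is not counted.

Starting from a point $x_1$, with $L$ known, we consider two tasks.

- **(G)** Given $\Delta\ge f(x_1)-\inf f$, find $x$ with $|\nabla f(x)|_1\le\epsilon$. Here $K=L\Delta/\epsilon^2$.
- **(V)** Given $R\ge|x_1-x^*|_\infty$ for a minimizer $x^*$, find $x$ with $f(x)-f(x^*)\le\epsilon$. Here $K=LR^2/\epsilon$.

We assume $K\ge16$. Task (G) uses the criterion of You et al. (2020), whose analysis gives the following baseline without convexity.

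**Theorem 1** (You et al., 2020, Theorem 2, noiseless case). *With $\eta=\sqrt{2\Delta/(LT)}$, the LARS iterates $x_{t+1}=x_t-\eta N(\nabla f(x_t))$ satisfy*
$$\frac1T\sum_{t\le T}|\nabla f(x_t)|_1\le\sqrt{2L\Delta/T}.$$

The right side equals $\epsilon$ at $T=2K$. Frank–Wolfe likewise solves (V) with $O(K)$ direction queries. With full gradients and known $L_i$, both tasks take $O(\sqrt K)$ queries (Nesterov, 2018; Kim and Fessler, 2021). In high dimension, deterministic methods need $\Omega(\sqrt{K/h})$ queries even with full gradients. This follows by placing the instances of Nemirovski and Yudin (1983) and Carmon et al. (2021) in the layer with the largest $L_i$.

## 3 Algorithms

We describe the strategy first. We then give a solver for low-dimensional problems and the accelerated method that calls it.

**General Strategy.** Two facts hold regardless of the hidden magnitudes.

1. The gradient lies in the layer span of its normalization.
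2. The optimality conditions over a box involve only layerwise directions.

Minimizing over the layer span of all past directions therefore makes the next gradient orthogonal to all past gradients. This gives acceleration, but the subspace reaches dimension $\sqrt K$, and minimizing over it is then too expensive. We instead stop after $k$ directions and move to a point whose own gradient is small. That single gradient stands in for all $k$ at the next level of a recursion.

### 3.1 NCP Algorithm

For a box $Q$ and $v\in Q$, let
$$\operatorname{gap}_Q(v)=\max_{q\in Q}\langle\nabla f(v),v-q\rangle\ \ge\ f(v)-\min_Qf.$$
If the first $i-1$ layers have small gap, the direction in layer $i$ is an almost valid cut. This leads to nested cutting planes (NCP). The algorithm has integer parameters $m,\Lambda\ge1$. In a call $\mathrm{NCP}_i(Q)$, the factors $Q^{(j)}$ with $j>i$ are single points.

> **Algorithm 1: $\mathrm{NCP}_i(Q)$**
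>
> 1. If $i=0$, return the only point of $Q$.
> 2. Set $v_0=\mathrm{Cut}_i(Q)$.
> 3. For $j=1,\dots,\Lambda-1$, set $v_j=\mathrm{Cut}_i\big((1-2^{-j})v_{j-1}+2^{-j}Q\big)$.
> 4. Return $v_{\Lambda-1}$.
>
> **$\mathrm{Cut}_i(Q)$**
>
> To *test* $t\in Q^{(i)}$, run $\mathrm{NCP}_{i-1}$ on $\{q\in Q:q^{(i)}=t\}$ and call the result $v(t)$. Query $v(t)$ and let $u(t)$ be layer $i$ of the answer.
>
> 1. Start with the body $Q^{(i)}$. Repeat $2m\Lambda$ times: test its centroid $t$ and delete all $t'$ with $\langle u(t),t'-t\rangle>0$.
> 2. Merge these centroids one at a time. To merge two points, bisect their segment $\Lambda$ times and take the midpoint of what remains. Each bisection tests the midpoint $t$, keeps $t$, and deletes a half on which $\langle u(t),t'-t\rangle\ge0$.
> 3. Test the final point $t$ and return $v(t)$.

**Theorem 2.** *Let $Q$ be a box whose factors have dimension at most $m$ and diameter at most $\rho$. Let $M\ge L\rho$ bound $|\nabla f|_1$ on $Q$. Suppose the oracle error is at most $\nu=2^{-\Lambda}M$, and put $H=(21m\Lambda^3)^h$.*

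1. *$\mathrm{NCP}_h(Q)$ makes at most $H$ queries and returns $v\in Q$ with $\operatorname{gap}_Q(v)\le H\nu\rho$.*
2. *With the exact oracle, (G) and (V) can be solved in $O_d(\log^{3h}K)$ queries. If every $d_i=1$, then $O_h(\log^hK)$ queries suffice.*

### 3.2 LAND Algorithm

We call the main method LAND, for layerwise acceleration from normalized directions. For a box $Q$, define
$$f_Q(x)=\min_{q\in Q}f(x+q).$$
This function is again convex and $L$-smooth. The operation $\mathrm{Probe}(Q,x)$ runs $\mathrm{NCP}_h(x+Q)$ to obtain a point $x+w$. It queries this point and returns $w$ together with the answer $u$. The vector $u$ is an approximate direction of $f_Q$ at $x$.

> **Algorithm 2: LAND** (parameters $J,\theta,k$)
>
> **$\mathrm{Step}(Q,x,r,G)$**
>
> 1. If $Lr\le G/2$, set $(w,u)=\mathrm{Probe}(Q,x)$ and return $x-ru$.
> 2. Otherwise set $z_0=x$, and $z_{t+1}=\mathrm{Ball}(Q,z_t,z_t,2^{1-t}r,G)$ for $t=0,\dots,J-1$.
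> 3. Return $z_J$.
>
> **$\mathrm{Ball}(Q,x,p,\rho,G)$**, where $|p-x|_\infty\le\rho$
>
> 1. Set $r'=\rho\sqrt h/(\theta k^{3/2})$, $\;G'=\theta\rho G/(kr')$, and $V_1=\operatorname{lspan}(p-x)$.
> 2. For $j=1,\dots,k$:
>    - $Q_j=V_j\cap(\rho+5(j-1)r')\mathbb B$;
>    - $y_j=\mathrm{Step}(Q+Q_j,x,r',G')$;
>    - $(w_j,u_j)=\mathrm{Probe}(Q+Q_j,y_j)$;
>    - $V_{j+1}=V_j+\operatorname{lspan}(u_j,y_j-x)$.
> 3. Write $w_k=q+v$ with $q\in Q$ and $v\in Q_k$. Return $y_k+v$.
>
> **Task (G).** Put $r_0=2\Delta/\epsilon$ and $G_0=\epsilon/2$. Output $\mathrm{Step}(\{0\},x_1,r_0,G_0)$.
>
> **Task (V).** Put $r_0=R$, $G_0=\epsilon/R$ and $p_0=x_1$. For $t<J$, set $p_{t+1}=\mathrm{Ball}(\{0\},x_1,p_t,(1+\theta)^tR,G_0)$. Output $p_J$.

We use the parameters
$$J=\lceil\log_2(16K)\rceil,\qquad\theta=\frac1{100J},\qquad k=\Big\lceil25h\theta^{-4}e^{\sqrt{\log K\log\log K/h}}\Big\rceil.$$
Appendix B specifies $m$ and $\Lambda$ for the probes.

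**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $h\le\log K/\log\log K$, and let the oracle error be at most $G_0K^{-c}$. Then, for all layer dimensions, LAND solves (G) and (V) with at most*
$$\sqrt K\,\exp\!\Big(O\big(\sqrt{h\log K\log\log K}\big)\Big)$$
*queries.*

**Discussion on convergence rates.** For $h=o(\log K/\log\log K)$ the bound is $K^{1/2+o(1)}$. This matches the lower bound for full gradients up to the $o(1)$.

The comparison with LARS can be made one step at a time. A LARS step with learning rate $r\le G/(2L)$ satisfies
$$f(y)+r|\nabla f(y)|_1\le f(x)+rG.$$
LARS needs about $Lr/G$ such steps to travel a larger distance $r$. The procedure Step obtains the same inequality for the larger $r$ with roughly $\sqrt{Lr/G}$ probes.

If $f$ is $\mu$-strongly convex, solving (G) with $\epsilon^2=\mu\Delta$ halves the bound $\Delta$. For fixed $h$, restarts therefore give $(L/\mu)^{1/2+o(1)}$ queries per halving.

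Theorem 3 also covers normalized minibatch gradients. Suppose a sample gradient is unbiased, with variance at most $\sigma_i^2$ in layer $i$. The mean $g$ of $b$ fresh samples satisfies $\mathbb E|g-\nabla f|_1^2\le(\sum_i\sigma_i)^2/b$. By Markov's inequality and a union bound, $b=K^{O(1)}(\sum_i\sigma_i)^2/(\delta G_0^2)$ suffices with probability $1-\delta$. This batch is polynomially larger than the one LARS needs.

## 4 Lower Bound

The cost of NCP is exponential in the number of layers. With full gradients, the center-of-gravity method needs only $O_d(\log K)$ queries. We show that nesting cannot be avoided.

**Theorem 4.** *For every $h\ge1$ there are $c_h,K_h>0$ such that the following holds. Let $L_1=\dots=L_h$ and $K\ge K_h$. Every deterministic algorithm that solves (G), or (V), with the exact direction oracle makes at least*
$$c_h\left(\frac{\log K}{\log\log K}\right)^h$$
*queries on some strongly convex instance with $d_1=\dots=d_h=1$.*

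By Theorem 2, the exponent $h$ is optimal. Since $h=d$ is arbitrary, no bound of the form $C(d)\log^cK$ with an absolute exponent $c$ is possible. The lower bound extends to larger layers, with convex instances, by using one coordinate of each layer.

The hard function is $F(Ax)$, where $F$ is close to $\frac12\|y\|^2$ and $A$ has singular values of order $\Gamma^{-1},\dots,\Gamma^{-h}$. The derivative $\partial_1F$ dominates every partial derivative of $f$. To see $\partial_2F$, the algorithm must first make $\partial_1F$ very small, and so on through the levels. Each move at one level lets the adversary displace the solutions at all earlier levels.

The difficulty is that bisection can locate all $h$ sign changes to arbitrary precision, and their positions depend on every coordinate of $\nabla F$. Lemma 3 in Appendix C shows how the adversary can change its function without disturbing any of these observations.

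## 5 Conclusion

For a fixed number of layers, discarding gradient magnitudes leaves the optimal dimension-free exponent of smooth convex optimization unchanged. In fixed dimension it raises the deterministic complexity from $\log K$ to $(\log K)^{\Theta(h)}$. We have not determined whether acceleration survives when $h$ is of order $\log K$ or larger. It is also open whether the overhead in Theorem 3 can be made polylogarithmic, and whether Theorem 4 holds for randomized algorithms.

# Appendix

## A Proof of Theorem 2

**Part 1.** Put $\nu_i=(21m\Lambda^3)^i\nu$. We prove by induction that $\mathrm{NCP}_i$ has gap at most $\nu_i\rho$ on every admissible box of diameter at most $\rho$. Sub-boxes inherit the hypotheses with the same $M$ and $\nu$. The case $i=0$ is trivial.

*Validity of a test.* Let
$$\psi(t)=\min\{f(q):q\in Q,\ q^{(i)}=t\},\qquad \xi=2\nu_{i-1}\rho.$$
Since $Q$ is a product, $\psi$ is $M$-Lipschitz. Consider $q\in Q$ with $\langle u(t),q^{(i)}-t\rangle\ge0$. In $\langle\nabla f(v(t)),q-v(t)\rangle$, the first $i-1$ layers contribute at least $-\nu_{i-1}\rho$ by induction. Layer $i$ contributes at least $-\nu\rho$, and later layers contribute zero. Convexity gives
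$$\psi(t)\le f(v(t))\le\psi(t')+\xi\qquad\text{whenever }\langle u(t),t'-t\rangle\ge0.\tag{3}$$

*Accuracy of Cut.* We work in the affine hull of $Q^{(i)}$. If some centroid $t$ has $u(t)$ orthogonal to this hull, then (3) gives $\psi(t)\le\min\psi+\xi$.

Otherwise, each cut through a centroid retains at most a fraction $1-1/e<2/3$ of the volume (Grünbaum, 1960). Less than a fraction $2^{-m\Lambda}$ remains at the end. Shrink $Q^{(i)}$ by the factor $2^{-\Lambda}$ about a minimizer of $\psi$. The resulting set has relative volume at least $2^{-m\Lambda}$, so one of its points $t'$ was deleted. This point has $\psi(t')\le\min\psi+\nu\rho$. By (3), some centroid has $\psi\le\min\psi+2\xi$.

A bisection keeps the tested midpoint. By (3), it raises the minimum of $\psi$ over the current segment by at most $\xi$. The last segment has length at most $2^{-\Lambda}\rho$. Hence a merge returns a point whose value exceeds the minimum on the original segment by at most
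$$\Lambda\xi+2^{-\Lambda}M\rho\le(\Lambda+1)\xi.\tag{4}$$
The final test loses another $\xi$. Altogether, Cut makes at most $5m\Lambda^2$ tests and returns a point whose value is within
$$E=5m\Lambda^2\xi=10m\Lambda^2\nu_{i-1}\rho$$
of $\min_Qf$.

*From values to gaps.* For $1\le j\le\Lambda$, let
$$Q_j=(1-2^{-j})v_{j-1}+2^{-j}Q,\qquad s_j=2^j\Big(f(v_{j-1})-\min_{Q_j}f\Big)\ge0.$$
Then $s_1\le2E$. For $j<\Lambda$, Cut has error at most $2^{-j}E$ on $Q_j$, so
$$f(v_j)\le f(v_{j-1})-2^{-j}(s_j-E).$$
Each point of $Q_{j+1}$ has the form $(1-\lambda)v_{j-1}+\lambda q$, with $q\in Q$ and $2^{-j}\le\lambda\le\frac32\,2^{-j}$. By convexity along the ray from $v_{j-1}$, its value is at least $f(v_{j-1})-\lambda s_j$. It follows that $s_{j+1}\le s_j+2E$, and so $s_\Lambda\le2\Lambda E$.

Smoothness gives $s_\Lambda\ge\operatorname{gap}_Q(v_{\Lambda-1})-2^{-\Lambda}L\rho^2/2$. Therefore
$$\operatorname{gap}_Q(v_{\Lambda-1})\le2\Lambda E+\nu\rho\le\nu_i\rho.$$
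The query counts satisfy $T_0=0$ and $T_i\le5m\Lambda^3(T_{i-1}+1)$, so $T_h\le H$.

**Part 2.** Take $Q=x_1+r_0\mathbb B$, with $r_0$ as in Algorithm 2. We have $|\nabla f(x_1)|_1\le\sqrt{2L\Delta}$ in (G), and $|\nabla f(x_1)|_1\le LR$ in (V). In both cases
$$|\nabla f(x_1)|_1\le Lr_0.\tag{5}$$
We may therefore use $\rho=2r_0$ and $M=2Lr_0$.

A gap of $M\rho/(16K)$ suffices. In (V) it is at most $\epsilon$. In (G) it equals $\Delta$, and
$$r_0|\nabla f(v)|_1=\operatorname{gap}_Q(v)+\langle\nabla f(v),x_1-v\rangle\le2\Delta.$$
Part 1 reaches this gap with $\Lambda=O_d(\log K)$, which proves the first bound.

For scalar layers, replace level $i$ by one run of $\Lambda$ bisections on $Q^{(i)}$, followed by a test. Let $\alpha_iM\rho$ be the worst gap of this procedure, so that $\alpha_0=0$. The arguments for (3) and (4) bound its value error by $\beta M\rho$, where $\beta=(\Lambda+1)\alpha_{i-1}+2^{-\Lambda}$. Smoothness gives
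$$\beta M\rho\ge\lambda\operatorname{gap}_Q(v)-\lambda^2M\rho/2\qquad(0<\lambda\le1).$$
If $\beta\le1$, taking $\lambda=\sqrt\beta$ gives $\alpha_i\le2\sqrt\beta$. If $\beta>1$, this bound is trivial. Induction yields $\alpha_i\le8(\Lambda+1)2^{-\Lambda/2^i}$. Thus $\Lambda=O_h(\log K)$ suffices, and there are at most $(\Lambda+2)^h$ queries. ∎

## B Proof of Theorem 3

**Lemma 1.** *Let $F$ be convex and $L$-smooth, and let $Q$ be a box. Then $F_Q$ is convex and $L$-smooth. If $v$ attains the minimum defining $F_Q(x)$, then $\nabla F_Q(x)=\nabla F(x+v)$. If $w\in Q$ and $F(x+w)\le F_Q(x)+\tau$, then $|\nabla F(x+w)-\nabla F_Q(x)|_1\le\sqrt{2L\tau}$.*

*Proof.* Partial minimization preserves convexity. With $g=\nabla F(x+v)$, we have
$$F_Q(y)\le F(y+v)\le F_Q(x)+\langle g,y-x\rangle+\tfrac L2|y-x|_\infty^2.$$
Hence $g$ is the only subgradient at $x$, and $F_Q$ is $L$-smooth. Optimality of $v$ gives $\langle g,w-v\rangle\ge0$, so the last claim follows from (2). ∎

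**Size of the recursion.** Put $W=\sqrt{h\log K\log\log K}$. The hypothesis on $h$ gives $h\log\log K\le W\le\log K$. Hence $\log k=\Theta(W/h)$.

Let $\zeta=\theta^3k^2/(2h)$. Since $k\ge25h\theta^{-4}$, we have $\zeta\ge k$, and every call of Ball satisfies
$$5kr'\le\theta\rho,\qquad G'\ge G,\qquad\frac{Lr'}{G'}=\frac{L\rho}{2\zeta G}.\tag{6}$$
Initially $Lr_0/G_0\le4K$. Step calls Ball with $\rho\le2r$, and the outer loop for (V) calls it with $\rho\le2r_0$. So the ratio $Lr/G$ falls by a factor of at least $\zeta$ at each level. The number of nested calls of Ball is at most
$$D=\Big\lceil\frac{\log(8K)}{\log\zeta}\Big\rceil=O\Big(\frac W{\log\log K}\Big).$$
Each level adds at most $2k$ dimensions per layer. We therefore take $m=2kD$.

The following two facts hold by simultaneous induction, whatever the oracle answers. The induction uses (6) and $\sum_t(1+\theta)2^{1-t}\le5$.

- Step returns a point of $x+5r\mathbb B$, and runs NCP only inside $x+Q+5r\mathbb B$.
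- Ball returns a point of $x+(1+\theta)\rho\mathbb B$, and runs NCP only inside $x+Q+(1+\theta)\rho\mathbb B$.

Thus all boxes passed to NCP lie in $x_1+5r_0\mathbb B$. By (5), Theorem 2 applies to them with diameter $10r_0$ and $M=10Lr_0$.

**Accuracy of the probes.** Put
$$\tau=\theta^22^{-J}G_0^2/L,\qquad\Lambda=c'J,\qquad\nu=2^{-\Lambda}M,$$
where $c'$ is a large absolute integer. Then $H=(21m\Lambda^3)^h\le(c')^{3h}e^{O(W)}$. Since $h,W\le J$, we get $\log_2H\le(3\log_2c'+O(1))J$.

Recall that $Lr_0/G_0\le2^J$ and $1/\theta=100J$. A sufficiently large $c'$ therefore gives
$$10H\nu r_0\le\tau,\qquad\nu\le\theta G_0/2.$$
Choose $c$ so that $G_0K^{-c}\le\nu$. By Theorem 2 and Lemma 1, a probe makes $e^{O(W)}$ queries, and its output satisfies
$$f(x+w)\le f_Q(x)+\tau,\qquad u\text{ is a }\theta G_0\text{-direction of }f_Q\text{ at }x.\tag{7}$$
Here we used $\sqrt{2L\tau}\le\theta G_0/2$.

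Every call has $G\ge G_0$. Every call of Ball also has $\rho\ge2^{-J}G/L$. Inside Step this holds because $Lr>G/2$, and in the outer loop for (V) it holds because $K\ge1$. Consequently $\tau\le\theta\rho G$ in every call of Ball.

**Lemma 2.** *Consider any call made by LAND. Let $F=f_Q$, let $y$ be the output, and put $\phi(\varrho)=\min_{x+\varrho\mathbb B}F$. For Step,*
$$F(y)+r|\nabla F(y)|_1\le F(x)+rG.\tag{8}$$
*For Ball,*
$$F(y)\le\phi(\rho)+3\theta\big(F(p)-\phi((1+\theta)\rho)\big)+4\theta\rho G.\tag{9}$$

*Proof.* We argue by induction from the leaves of the recursion.

*Step with $Lr\le G/2$.* By (7), $\langle\nabla F(x),u\rangle\ge|\nabla F(x)|_1-2\theta G$. By (2), $|\nabla F(y)|_1\le|\nabla F(x)|_1+Lr$. Smoothness then gives
$$F(y)+r|\nabla F(y)|_1\le F(x)+2\theta rG+\tfrac32Lr^2\le F(x)+rG.$$

*Ball.* Write $F_j=F_{Q_j}=f_{Q+Q_j}$, and set
$$a_0=F(p),\qquad a_j=F_j(y_j),\qquad g_j=\nabla F_j(y_j).$$
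We have $p-x\in Q_1$, and $y_j-x+Q_j\subseteq Q_{j+1}$ for $j<k$. Hence $F_j(x)\le a_{j-1}$. Applying (8) to the inner calls gives $a_j+r'|g_j|_1\le a_{j-1}+r'G'$. Since $kr'G'=\theta\rho G$, we obtain
$$r'\sum_{j=1}^k|g_j|_1\le S:=a_0-a_k+\theta\rho G,\qquad a_k\le a_j+\theta\rho G.\tag{10}$$

Choose $z\in\rho\mathbb B$ with $F(x+z)=\phi(\rho)$. Let $P_j$ be the orthogonal projection onto $V_j$. It acts layer by layer, so $P_jz\in Q_j$ and $|(I-P_j)z|_\infty\le\rho$.

Let $v_j\in Q_j$ attain $F_j(y_j)$. Then $g_j=\nabla F(y_j+v_j)$, and optimality gives $\langle g_j,v_j\rangle\le\langle g_j,P_jz\rangle$. By convexity,
$$a_j-\phi(\rho)\le\langle g_j,y_j+v_j-x-z\rangle\le\langle g_j,y_j-x\rangle-\langle g_j,(I-P_j)z\rangle.$$
By (7), $g_j$ is within $|\cdot|_1$-distance $\theta G$ of $\operatorname{lspan}(u_j)\subseteq V_{j+1}$. Thus $|\langle g_j,(I-P_{j+1})z\rangle|\le\theta\rho G$. With $\alpha_j=|(P_{j+1}-P_j)z|_\infty$, it follows that
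$$a_j-\phi(\rho)\le|g_j|_1(5r'+\alpha_j)+\theta\rho G.\tag{11}$$

The vectors $(P_{j+1}-P_j)z$ are orthogonal components of $z$, so $\sum_j\alpha_j^2\le\|z\|^2\le h\rho^2$. Fewer than half of the indices have $\alpha_j^2>2h\rho^2/k$. By (10), fewer than half have $|g_j|_1>2S/(kr')$. For an index in neither group,
$$|g_j|_1(5r'+\alpha_j)\le S\Big(\frac{10}k+2\sqrt2\,\theta\Big)\le3\theta S.$$
The output satisfies $F(y)\le f(y_k+w_k)\le a_k+\tau$. Combining this with (10) and (11) gives
$$F(y)\le\phi(\rho)+3\theta S+3\theta\rho G.$$
Finally, $a_k\ge\phi((1+\theta)\rho)$ by (6), and $3\theta^2\le\theta$. This proves (9).

*Step with $Lr>G/2$.* For $0\le t\le J$, put $\rho_t=2^{1-t}r$ and
$$s_t=\frac1{\rho_t}\Big(F(z_t)-\min_{z_t+\rho_t\mathbb B}F\Big).$$
Convexity along rays from $z_t$ shows that
$$\min_{z_t+\varrho\mathbb B}F\ge F(z_t)-\varrho s_t\qquad(\varrho\ge\rho_t).\tag{12}$$
Together with (9), this gives
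$$F(z_{t+1})\le F(z_t)-\rho_ts_t+4\theta\rho_t(s_t+G).\tag{13}$$
The ball $z_{t+1}+\rho_{t+1}\mathbb B$ lies in $z_t+(\frac32+\theta)\rho_t\mathbb B$. So (12) and (13) imply
$$\tfrac12s_{t+1}\le\tfrac12s_t+5\theta s_t+4\theta G.$$
Hence $s_{t+1}+G\le(1+10\theta)(s_t+G)$. Since $10\theta J=0.1$, we get $s_J\le1.2s_0+0.2G$.

Smoothness and $Lr/G\le4K\le2^J/4$ now give
$$|\nabla F(z_J)|_1\le s_J+L\rho_J/2\le1.2s_0+0.45G.$$
Summing (13), and dropping the nonpositive terms in $s_1,\dots,s_{J-1}$, gives
$$F(z_J)\le F(x)-2(1-4\theta)rs_0+16\theta rG.$$
The last two inequalities imply (8). ∎

**Correctness.** For (G), inequality (8) gives $|\nabla f(y)|_1\le\Delta/r_0+G_0=\epsilon$.

For (V), let $\delta_t=f(p_t)-f(x^*)$. We have $|p_t-x_1|_\infty\le(1+\theta)^tR\le2R$, and every ball in the outer loop contains $x^*$. Thus (9) gives $\delta_{t+1}\le3\theta\delta_t+8\theta\epsilon$. Since $\delta_0\le K\epsilon/2$, we conclude that $\delta_J\le2^{-J}K\epsilon/2+16\theta\epsilon\le\epsilon$.

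**Number of queries.** Each level makes $Jk$ recursive calls and $Jk$ further probes. The total number of probes is therefore at most $(2Jk)^D$. Using $k^2=2h\zeta\theta^{-3}$ and $\zeta^D\le8K\zeta$, we find
$$(2Jk)^D\le\sqrt{8K\zeta}\,\big(8hJ^2\theta^{-3}\big)^{D/2}\le\sqrt{8K}\,k\,J^{O(D)}=\sqrt K\,e^{O(W)}.$$
Each probe makes $e^{O(W)}$ queries, which completes the proof. ∎

## C Proof of Theorem 4

Notation in this section is local, and $C$ denotes constants depending only on $h$. Let $n$ be sufficiently large in terms of $h$, and put
$$T=n^h,\qquad\omega=T^{-7},\qquad\Gamma=\omega^{-(n+1)}.$$

**The linear forms.** Fix $B\in\mathbb R^{h\times h}$ whose entries are algebraically independent over $\mathbb Q$. We define finite sets $\mathcal B_j$ of vectors whose first nonzero entry is a $1$ in position $j$. The set $\mathcal B_1$ consists of the rows of $B$, each divided by its first entry. For $j<h$, let
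$$\mathcal B_{j+1}=\Big\{\frac{b-b'}{b_{j+1}-b'_{j+1}}:\ b,b'\in\mathcal B_j,\ b\ne b'\Big\}.$$

These denominators are nonzero. By induction, each element of $\mathcal B_j$ is a combination of the rows of $B$ with coefficients in the field generated by the first $j$ columns. The same holds for $b-b'$. A nontrivial such combination cannot vanish in column $j+1$, by algebraic independence.

Also by induction, $\mathcal B_j$ spans $\operatorname{span}(e_j,\dots,e_h)$. Indeed, if a spanning set lies in the hyperplane $b_j=1$, then its differences span the parallel subspace. In particular, $\mathcal B_h=\{e_h\}$.

Let $\mathcal L_j$ consist of the linear forms
$$\ell(g)=\sum_{t\ge j}b_t\Gamma^{j-t}g_t,\qquad b\in\mathcal B_j.$$
Their number and their norms are at most $C$. The difference of two distinct forms in $\mathcal L_j$ is a multiple of a form in $\mathcal L_{j+1}$.

We will take $f(x)=F(Ax)$ with $A=\operatorname{diag}(\Gamma^{-1},\dots,\Gamma^{-h})B^\top$, and we identify a query $x$ with $y=Ax$. Up to fixed signs, the oracle's answer is the list of signs of $\ell(\nabla F(y))$ for $\ell\in\mathcal L_1$.

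**Lemma 3.** *Let $2\le j\le h$ and $\mu>0$, and put $\Omega=\{g:|\ell(g)|\ge\mu\text{ for all }\ell\in\mathcal L_{j-1}\}$. There are $\lambda\le C/(\Gamma\mu)$ and a map $X:\mathbb R^h\to\mathbb R^h$ such that:*

1. *$X_j\equiv1$, and $X_t\equiv0$ for $t>j$;*
2. *$\|X\|\le C$ everywhere, and $\operatorname{Lip}(X)\le C/(\Gamma\mu)$;*
3. *$|\ell(X(g))|\le\lambda|\ell(g)|$ for all $g\in\Omega$ and $\ell\in\mathcal L_1$.*

*Proof.* Define $X_j,\dots,X_h$ as in (1), and set $X_{j-1}=0$. For $\ell\in\mathcal L_{j-1}$ we have $|\ell(X)|\le C/\Gamma$. So the inequality in (3) holds for $\mathcal L_{j-1}$ with $\lambda=C/(\Gamma\mu)$.

Suppose $X_{i+1},\dots,X_h$ are defined and this inequality holds for $\mathcal L_{i+1}$. For $\ell\in\mathcal L_i$, write $\ell(X(g))=X_i(g)-a_\ell(g)$, where $a_\ell$ involves only coordinates of $X$ that are already defined. For $g\in\Omega$ and $\ell,\ell'\in\mathcal L_i$,
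$$|a_\ell(g)-a_{\ell'}(g)|=|(\ell-\ell')(X(g))|\le\lambda|(\ell-\ell')(g)|\le\lambda|\ell(g)|+\lambda|\ell'(g)|.$$
Thus the intervals $[a_\ell(g)-\lambda|\ell(g)|,\ a_\ell(g)+\lambda|\ell(g)|]$ intersect pairwise. For all $g\in\mathbb R^h$, define
$$X_i(g)=\max\Big\{\min_{\ell\in\mathcal L_i}a_\ell(g),\ \max_{\ell\in\mathcal L_i}\big(a_\ell(g)-\lambda|\ell(g)|\big)\Big\}.$$
On $\Omega$ this number lies in every interval, which gives the inequality for $\mathcal L_i$. It always lies between the smallest and the largest $a_\ell(g)$, so it is bounded by $C$. Its Lipschitz constant is at most $C\lambda+C\max_{t>i}\operatorname{Lip}(X_t)$. Downward induction on $i$ finishes the proof. ∎

**The adversary.** The adversary maintains a tentative gradient field $\Psi(y)=y+p(y)$, starting from $p=0$. It answers a query $y$ with the signs of $\ell(\Psi(y))$ for $\ell\in\mathcal L_1$.

The procedure $\mathrm{Play}(j,s)$ handles $n^j$ queries in $n$ phases. In phase $q$, let $s_q=\omega^qs$, and let $Z$ be the set of all queries made before the phase. Distance to the empty set is infinite. The phase has four steps.

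1. If $j=1$, receive one query without answering it, and put $X\equiv e_1$. If $j>1$, run $\mathrm{Play}(j-1,s_q)$, and take $X$ from Lemma 3 with $\mu=s_q/\Gamma$.
2. Call a query of this phase *fresh* if its distance from $Z$ is at least $2s_q$. Put
$$\chi(y)=\min\big\{1,\max\{0,\operatorname{dist}(y,Z)/s_q-1\}\big\}.$$
3. Replace $\Psi$ by $\Psi+\beta\chi\,(X\circ\Psi)$. Here $\beta\in[0,T^{-4}s_q]$ is chosen so that, afterwards,
$$|\ell(\Psi(y))|\ge T^{-6}s_q\qquad\text{for all fresh }y\text{ and all }\ell\in\mathcal L_j.\tag{14}$$
4. If $j=1$, answer the query.

A suitable $\beta$ exists. At a fresh query, $\chi=1$ and $\ell(X)=1$ for every $\ell\in\mathcal L_j$. So (14) excludes at most $CT$ intervals of length $2T^{-6}s_q$, and these cannot cover the allowed range.

We run $\mathrm{Play}(h,1)$, which performs at most $2T$ replacements. As long as $\operatorname{Lip}(\Psi)\le2$, a replacement increases $\operatorname{Lip}(p)$ by at most $C\beta/s_q\le CT^{-4}$. It increases $\sup\|p\|$ by at most $CT^{-4}$ as well. By induction, throughout the game,
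$$\operatorname{Lip}(p)\le CT^{-3}\le1,\qquad\sup\|p\|\le1.\tag{15}$$

**Lemma 4.** *Let $Y_0$ be the set of queries made before a call of $\mathrm{Play}(j,s)$. At the end of the call:*

1. *$\Psi$ is unchanged on $Y_0$, and all answers given so far agree with $\Psi$;*
2. *each query $y$ of the call is within distance $s$ of $Y_0$, or satisfies $|\ell(\Psi(y))|\ge s/\Gamma$ for all $\ell\in\mathcal L_j$.*

*Proof.* We use induction on $j$. A replacement does not change $\Psi$ on $Z$, and $Z\supseteq Y_0$. For $j=1$, the new query is answered after the replacement, which proves the first claim.

For $j>1$, consider a query $y$ of the current phase with $\chi(y)>0$. Its distance from $Z$ exceeds $s_q$. The second claim for the inner call gives $\Psi(y)\in\Omega$. By Lemma 3, the replacement changes each $\ell(\Psi(y))$, $\ell\in\mathcal L_1$, by at most $\beta\lambda\le CT^{-4}<1$ times its absolute value. All signs are preserved, including zeros. This proves the first claim.

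For the second claim, link each query of phase $q$ that is not fresh to a point of its set $Z$ within distance $2s_q$. Follow these links from $y$. The phase index strictly decreases along the chain. If the chain reaches $Y_0$, its length is at most $2\sum_qs_q\le s$.

Otherwise the chain reaches a fresh query $y'$ of some phase $q$, with $\|y-y'\|\le2\sum_{q'>q}s_{q'}\le4\omega s_q$. Later phases leave $\Psi(y')$ unchanged. By (14) and (15), every $\ell\in\mathcal L_j$ satisfies
$$|\ell(\Psi(y))|\ge(T^{-6}-C\omega)s_q\ge\omega s_q\ge s/\Gamma.\qquad∎$$

For the outermost call, $Y_0$ is empty and $\mathcal L_h$ consists of the form $g\mapsto g_h$. So the final field satisfies
$$\|\Psi(y)\|\ge1/\Gamma\qquad\text{at all }T\text{ queries.}\tag{16}$$

**Realizing the field as a gradient.** We use the $C^{1,1}$ Whitney extension theorem (Glaeser, 1958; see also Azagra et al., 2018) in the following form. Let $Y\subset\mathbb R^h$ be finite. Suppose numbers $P_a$ and vectors $p_a$ satisfy, for all $a,b\in Y$,
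$$\|p_a-p_b\|\le M\|a-b\|,\qquad|P_a-P_b-\langle p_b,a-b\rangle|\le M\|a-b\|^2.$$
Then there is a differentiable $P:\mathbb R^h\to\mathbb R$ with $\nabla P(a)=p_a$ on $Y$ and $\operatorname{Lip}(\nabla P)\le CM$.

Let $Y$ consist of the queries and the origin, and put $p_a=p(a)$. Take a Euclidean minimum spanning tree of $Y$. Define the numbers $P_a$, up to a common constant, by requiring on each edge that
$$P_a-P_b=\tfrac12\langle p_a+p_b,a-b\rangle.$$
For any $a,b\in Y$, the tree path between them has at most $T$ edges. By minimality, each edge has length at most $\|a-b\|$. Every vertex of the path is thus within $T\|a-b\|$ of $b$. Summing along the path gives
$$|P_a-P_b-\langle p_b,a-b\rangle|\le\operatorname{Lip}(p)\,T^2\|a-b\|^2.$$
By (15), the extension has $\operatorname{Lip}(\nabla P)\le C/T\le1/2$.

The function $F(y)=\frac12\|y\|^2+P(y)$ is therefore $\frac12$-strongly convex, with a $\frac32$-Lipschitz gradient. It satisfies $\nabla F=\Psi$ on $Y$. By Lemma 4, a deterministic algorithm run on $f(x)=F(Ax)$ receives exactly the adversary's answers.

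**Conclusion.** Take $x_1=0$. We have $\|A\|\le C$ and $\|A^{-1}\|\le C\Gamma^h$, and (15) gives $\|\nabla F(0)\|\le1$. Hence $f$ is admissible with $L_i=C$, $\Delta=1$ and $R=C\Gamma^h$.

Suppose an algorithm makes fewer than $T$ queries. Pad its queries if necessary, and count its output $x$ as query number $T$. By (16),
$$|\nabla f(x)|_1\ge\Gamma^{-h-1}/C,\qquad f(x)-\min f\ge\Gamma^{-2}/3.$$
So the algorithm fails both tasks at $\epsilon=\Gamma^{-h-2}$. For either task, the corresponding value of $K$ is at most $\Gamma^{3h+5}=\exp(O_h(n\log n))$.

With equal $L_i$, translating and rescaling shows that the complexity depends on the problem parameters only through $K$. It is nondecreasing in $K$. Given a large $K$, we may therefore take $n=\Omega_h(\log K/\log\log K)$. Then $T=n^h$ is the claimed bound. ∎
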